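\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\Lo}[2]{\mathcal{L}^{#1}_{#2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pinpointing How Improper Adversarially Robust\\ PAC Learning Must Be}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classes of finite VC-dimension can be learned under adversarial perturbations, but in general only improperly. \citet{APU25} gave ``almost proper'' learners, which alter one hypothesis from the class near its decision boundary. Their guarantees need a tolerance in the perturbation radius and a sample size that grows with the ambient dimension $d$. We ask how far from the boundary the alterations must reach if the sample size is to be independent of $d$. For Euclidean perturbations of radius $r$ and classes of VC-dimension $v$, the critical distance is exactly $r\sqrt{1-2^{-v}}$. The worst-case sample complexity is $\Theta(d)$ below this distance, $\Theta(\log d)$ at it, and $\Theta(1)$ above it. Our learner needs no tolerance, and no amount of tolerance moves the threshold.

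We derive this from a characterization that holds for every norm. For fixed $v$, the sample complexity of almost proper learning has the order of the logarithm of the size of the largest list-decodable code in the perturbation ball, with list size $2^v-1$. The proof rests on a $(p,q)$-theorem for set systems of VC-dimension $v$ with the optimal value $q=2^v$.
\end{abstract}

\section{Introduction}
A user who trains a model from a class $\cH$ usually hopes to deploy that model, or something close to it. In standard PAC learning this is possible, since every empirical risk minimizer generalizes. It can be impossible when an adversary may move each test point by a distance $r$: there are classes of VC-dimension one for which every successful learner must leave the class \citep{MHS19,APU25}.

Suppose, for example, that adversarial training has produced an image classifier $h$ that is robust on the training set but not on fresh images. The user may be willing to overrule $h$ on borderline images, while insisting on its prediction at every image $z$ for which $h$ is constant on the ball of radius $\rho$ around $z$. We call a learner \emph{$\rho$-proper} if its output is obtained from some $h\in\cH$ in this way. The case $\rho=0$ is proper learning.

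This notion makes precise the ``almost proper'' learners of \citet{APU25}. They run robust empirical risk minimization (RERM) and then smooth or discretize the result at a scale $\gamma r$, so they are $\gamma r$-proper. They compete with the best hypothesis at the larger radius $(1+\gamma)r$, a relaxation known as \emph{tolerance}, and their sample complexity bounds are roughly linear in the ambient dimension $d$. Majority votes of RERMs have since been shown to need neither tolerance nor any dependence on $d$ \citep{M26,HS26}, but a vote comes with no guarantee of being close to a member of $\cH$. This leads to our question: \emph{how small can $\rho$ be if the sample complexity must not depend on the dimension?}

In this work we answer the question exactly. Fix the VC-dimension $v$, the ratio $\rho/r>0$, and small constant accuracy and confidence parameters. For Euclidean perturbations, the worst-case sample complexity of $\rho$-proper learning grows with $d$ as
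\[
\begin{cases}
\Theta(d) & \text{if } \rho<r\sqrt{1-2^{-v}},\\
\Theta(\log d) & \text{if } \rho=r\sqrt{1-2^{-v}},\\
\Theta(1) & \text{if } \rho>r\sqrt{1-2^{-v}}.
\end{cases}
\]
This holds for every tolerance $\gamma\ge0$ (Theorem~\ref{thm:euclid}). In infinite dimension the same threshold separates learnable from unlearnable. The bounds above the threshold are also small in terms of $v$. For fixed $\kappa\in(0,1)$, in the realizable case, $\tilde O(v^2/\epsilon)$ examples suffice at $\rho=r\sqrt{1-(1-\kappa)2^{-v}}$, and a nearly optimal $\tilde O(v/\epsilon)$ suffice at $\rho=r\sqrt{1-2^{-v-3}}$ (Theorem~\ref{thm:poly}). The upper bounds extend to the agnostic case, and they hold whichever RERM hypothesis the user starts from.

The threshold has a short explanation. Shattering $v+1$ points takes $2^{v+1}$ hypotheses, of which $2^v$ give any one of the points a prescribed label. So a class of VC-dimension $v$ can afford to give each hypothesis its own mislabeled ball of radius $\rho$, as long as no $2^v$ of these balls meet. The centers of such balls form a list-decodable code. We show that, in every norm, these codes are the only obstacle (Theorem~\ref{thm:codes}). Finally, $r\sqrt{1-2^{-v}}$ is the radius of the smallest ball containing $2^v$ orthogonal vectors of length $r$.

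\subsection{Related work}
\citet{MHS19} proved that VC classes are robustly learnable and that improperness is necessary. The optimal realizable sample complexity was found by \citet{M26} and \citet{HS26}, and the latter also settled the agnostic case. We use their voting rule as a subroutine. Tolerant learning was introduced by \citet{APU23}. Proper tolerant learners exist under additional assumptions on the class \citep{BHKYC23,RST23}. The closest work to ours is \citet{APU25}, which makes no such assumptions. We borrow from it the idea of a finite perturbation set that appears only in the analysis; finite perturbation sets were studied by \citet{AKM22}. Our lower bound follows the pattern of the impossibility results for proper learning in \citet{MHS19} and \citet{APU25}. Classes in which at most $2^v-1$ hypotheses dissent at each point also appear in the oracle lower bound of \citet{M26}.

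A $(p,q)$-theorem states that a family of sets can be pierced by few points if, among any $p$ of them, some $q$ intersect. \citet{AK92} proved such a theorem for convex sets, and we follow their scheme of linear programming duality and nets. \citet{Mat04} proved one for families whose dual shatter function is $o(n^q)$. Through the bound of \citet{Ass83} on the dual VC-dimension, this gives $q=2^{v+1}$ for VC-dimension $v$, which is not enough to locate our threshold. For $v\le2$, the value $q=2^v$ follows from Matou\v{s}ek's theorem and bounds on families without Venn diagrams \citep{KLLW19}. We do not know of an earlier statement for general $v$. See \citet{CJ26} for related bounds in terms of model-theoretic ranks, and \citet{Che26} for a polynomial $(p,q)$-theorem for VC families.

Euclidean list-decodable codes, or multiple packings, are classical. The critical radius $\sqrt{L/(L+1)}$ for list size $L$, known as the Plotkin point, goes back to \citet{Ran55} and \citet{BF63}; see also \citet{ABP19}. We claim no novelty for the estimates on code sizes used below, and prove them for completeness.

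\section{Notations and Setup}
The domain $X$ is a nonzero real normed space, and $\B_r(x)$ is the closed ball of radius $r$ around $x$. Hypotheses are functions $X\to\{0,1\}$, and $v\ge1$ is an integer upper bound on the VC-dimension of the class $\cH$. Logarithms are natural. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise or indicated by a subscript. As usual, we assume that the losses and failure events of our learners are measurable. The standard results that we use are stated in Appendix~\ref{app:vc}.

\subsection{Almost Proper Adversarial PAC Learning}
Fix $r>0$ and a tolerance $\gamma\ge0$. The actual and the reference perturbation types are $\U(x)=\B_r(x)$ and $\V(x)=\B_{(1+\gamma)r}(x)$. The adversarial loss $\ell^\U(h,x,y)$ is $1$ if $h(z)\ne y$ for some $z\in\U(x)$, and $0$ otherwise. Its means over a distribution $P$ and a sample $S$ are $\Lo{\U}{P}(h)$ and $\Lo{\U}{S}(h)$. We use the same notation for $\V$, and put $\Lo{\V}{P}(\cH)=\inf_{h\in\cH}\Lo{\V}{P}(h)$.

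Given an i.i.d.\ sample from $P$, a learner must output a predictor $f$ such that
\[
\Lo{\U}{P}(f)\le\Lo{\V}{P}(\cH)+\epsilon
\]
with probability at least $1-\delta$. In the \emph{agnostic} case $P$ is arbitrary, and in the \emph{realizable} case $\Lo{\V}{P}(\cH)=0$. Taking $\gamma=0$ gives ordinary adversarially robust learning.

\begin{definition}[$\rho$-proper learner]
A predictor $f$ is \emph{$\rho$-close} to $h$ if $f(z)=h(z)$ whenever $h$ is constant on $\B_\rho(z)$. A learner for $\cH$ is \emph{$\rho$-proper} if each of its outputs is $\rho$-close to some $h\in\cH$.
\end{definition}

We write $M(v,\rho)$ for the supremum, over all classes on $X$ of VC-dimension at most $v$, of the least number of examples with which a $\rho$-proper learner succeeds in the realizable case with $\epsilon=\delta=1/100$. We will compare it with the following geometric quantity.

\begin{definition}[List-decodable code]
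A \emph{$(\rho,L)$-code} is a sequence of points in $\U(0)$, possibly with repetitions, such that every point of $\V(0)$ is within distance $\rho$ of at most $L$ terms. The supremum of the sizes of such codes is denoted by $N_L(\rho)$.
\end{definition}
Note that $N_L(\rho)\ge L$. Both $M$ and $N_L$ also depend on $X$, $r$ and $\gamma$.

\subsection{Robust ERM and majority votes}
An RERM oracle returns a minimizer of $\Lo{\V}{S}$ over $\cH$, with ties broken by an arbitrary fixed rule. We also need a compression scheme. The next lemma follows from \citet{HS26} by the usual boosting argument, as in \citet{MHS19}. The derivation is in Appendix~\ref{app:vc}.

\begin{lemma}\label{lem:vote}
Let $\vc(\cH)\le v$. There is a map $G$ from sequences of examples to predictors with the following property. If $S_0$ consists of at most $m$ examples, $m\ge2$, and some $h\in\cH$ has $\U$-loss zero on all of them, then so does $G(T)$ for some sequence $T$ of $O(v\log m)$ examples from $S_0$.
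\end{lemma}

\section{Almost Proper Learning in Normed Spaces}
We begin with the obstacle. A large code lets a class hide a different mislabeled ball in each of its hypotheses, and a $\rho$-proper learner may not correct the center of such a ball. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ be an integer with $2^n\le N_{2^v-1}(\rho)$. There is a class of VC-dimension at most $v$ for which every $\rho$-proper learner needs $\Omega(n/\epsilon)$ examples in the realizable case and $\Omega(n/\epsilon^2)$ in the agnostic case, for all $\epsilon,\delta\le1/100$. If an infinite $(\rho,2^v-1)$-code exists, then some class of VC-dimension at most $v$ has no $\rho$-proper learner, even in the realizable case.
\end{theorem}

The rest of this section proves a converse.

\subsection{Learning by patching an RERM hypothesis}
Algorithm~\ref{alg:patch} keeps the RERM hypothesis wherever it is constant at scale $\rho$, and lets a vote decide elsewhere. It is $\rho$-proper by construction. Deferring from one predictor to another at non-robust points is reminiscent of the cascades of \citet{BMSZ22}.

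\begin{algorithm}
\caption{RERM-and-Patch}\label{alg:patch}
\begin{algorithmic}
\State {\bf Input:} Sample $S$ of size $m$, radius $\rho$, RERM oracle for $\cH$.
\State Let $\hat h$ be the output of the oracle on $S$.
\State Let $S_0$ consist of the examples $(x,y)$ of $S$ with $\ell^\V(\hat h,x,y)=0$.
\State Let $g=G(T)$, where $T$ is chosen for $S_0$ as in Lemma~\ref{lem:vote}, by a fixed rule.
\State {\bf Output:} $f$ defined by
\State \qquad $f(z)=\hat h(z)$ if $\hat h$ is constant on $\B_\rho(z)$, and $f(z)=g(z)$ otherwise.
\end{algorithmic}
\end{algorithm}

The analysis has to control the errors of $\hat h$ that the patch may not touch.

\begin{definition}[Deep errors and witnesses]\label{def:witness}
A hypothesis $h$ has a \emph{deep error} at $(x,y)$ if $h\equiv1-y$ on $\B_\rho(z)$ for some $z\in\U(x)$. The class $\cH$ \emph{has $k$ witnesses} if, for every finite $\cH_0\subseteq\cH$ and every $(x,y)$, there is a set $C\subseteq\V(x)$ with $|C|\le k$ such that every $h\in\cH_0$ with a deep error at $(x,y)$ takes the value $1-y$ somewhere on $C$.
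\end{definition}

\begin{theorem}\label{thm:patch}
Suppose that $\vc(\cH)\le v$ and that $\cH$ has $k\ge1$ witnesses. Let
\[
D=v\log k+v\log^2(2v/\epsilon)+\log(1/\delta).
\]
Then Algorithm~\ref{alg:patch} learns $\cH$ from $O(D/\epsilon)$ examples in the realizable case and from $O(D/\epsilon^2)$ examples in the agnostic case.
\end{theorem}

\begin{proof}
Draw a second sample $S'$ of size $m$, and fix both samples for the moment. For $\tau\in\{0,1\}^m$, let $(S_\tau,S'_\tau)$ be obtained by swapping the $i$-th examples of $S$ and $S'$ whenever $\tau_i=1$. Let $\cH_0$ be the finite set of RERM hypotheses of the samples $S_\tau$. For each of the $2m$ examples $e=(x,y)$, choose a witness set $C_e$ for $\cH_0$.

Let $\hat h,g,f$ be computed from $S_\tau$. Define $a_\tau\in\{0,1\}^{2m}$ by setting $a_\tau(e)=1$ exactly when $\hat h$ takes the value $1-y$ somewhere on $C_e$ or $\ell^\U(g,e)=1$. We claim that
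\begin{equation}\label{eq:sandwich}
\ell^\U(f,e)\le a_\tau(e)\ \text{ for all } e,
\qquad
a_\tau(e)\le\ell^\V(\hat h,e)\ \text{ for } e\in S_\tau .
\end{equation}
For the first inequality, let $f(z)\ne y$ with $z\in\U(x)$. If $\hat h$ is constant on $\B_\rho(z)$, then it has a deep error, which $C_e$ detects. Otherwise $g(z)\ne y$. For the second inequality, if $\ell^\V(\hat h,e)=0$ then $\hat h\equiv y$ on $C_e\subseteq\V(x)$, and $\ell^\U(g,e)=0$ by the choice of $g$.

The vector $a_\tau$ is determined by the values of $\hat h$ on at most $2mk$ fixed points and by a sequence of $O(v\log m)$ of the $2m$ examples. By Sauer's lemma, it takes at most $K$ values as $\tau$ varies, where
\[
\log K=O(v\log k+v\log^2m).
\]
Below, $\tau$ is uniformly random, so that $(S_\tau,S'_\tau)$ has the same law as $(S,S')$.

In the realizable case $\Lo{\V}{S}(\hat h)=0$ almost surely. If $\Lo{\U}{P}(f)>\epsilon$ and $m\epsilon\ge8$, then by Chebyshev's inequality $f$ has loss $1$ on at least $\epsilon m/2$ examples of $S'$ with probability at least $1/2$. By \eqref{eq:sandwich}, the associated vector then has at least $\epsilon m/2$ ones, all in the second sample. For a fixed vector and random $\tau$ this has probability at most $2^{-\epsilon m/2}$. Hence
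\[
\Pr\big[\Lo{\U}{P}(f)>\epsilon\big]\le 2K\,2^{-\epsilon m/2}.
\]

In the agnostic case, suppose that $\Lo{\U}{P}(f)>\Lo{\V}{S}(\hat h)+\epsilon$ and $m\epsilon^2\ge2$. With probability at least $1/2$ we have $\Lo{\U}{S'}(f)\ge\Lo{\U}{P}(f)-\epsilon/2$. By \eqref{eq:sandwich}, the mean of the associated vector on the second sample then exceeds its mean on the first by at least $\epsilon/2$. Hoeffding's inequality over $\tau$ and a union bound give
\[
\Pr\big[\Lo{\U}{P}(f)>\Lo{\V}{S}(\hat h)+\epsilon\big]\le 2K e^{-m\epsilon^2/8}.
\]
Comparing $\hat h$ with a fixed hypothesis whose $\V$-risk is within $\epsilon/2$ of the infimum shows that $\Lo{\V}{S}(\hat h)\le\Lo{\V}{P}(\cH)+\epsilon$, except with probability $e^{-m\epsilon^2/2}$. Rescaling $\epsilon$ and solving for $m$ gives both bounds.
\end{proof}

\begin{remark}\label{rem:easy}
Two witness sets work for every class. If $\rho\ge r$, take $C=\{x\}$. If $X$ has dimension $d$ and $\rho>0$, take a maximal subset of $\U(x)$ with pairwise distances greater than $\rho$. It meets every ball $\B_\rho(z)$ with $z\in\U(x)$, and by comparing volumes it has at most $(1+2r/\rho)^d$ points. To do better, we will let the witnesses depend on the class. The algorithm never has to find them.
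\end{remark}

\subsection{Finding witnesses with an optimal $(p,q)$-theorem}\label{ss:pq}
A set of points \emph{pierces} a family $\F$ if it meets every member. For a distribution $\nu$ on a finite family $\F$, let
\[
\eta(\nu)=\max_w\ \Pr_{F\sim\nu}[w\in F].
\]

\begin{lemma}\label{lem:net}
Let $\F$ be finite with $\vc(\F)\le v$. If $\eta(\nu)\ge\eta_0>0$ for every distribution $\nu$ on $\F$, then $\F$ can be pierced by $O\big(\frac v{\eta_0}\log\frac2{\eta_0}\big)$ points.
\end{lemma}
\begin{proof}
Points have only finitely many membership patterns in $\F$. So the minimax theorem gives a finitely supported distribution on points under which every $F\in\F$ has mass at least $\eta_0$. Take an $\eta_0$-net for this distribution.
\end{proof}

The number $2^v$ enters through the next lemma.

\begin{lemma}\label{lem:halves}
Let $\F$ be finite with $\vc(\F)\le v$, and let $q=2^v$. Draw sets $F_a$, $a\in\{0,1\}^{v+1}$, independently from a distribution $\nu$ on $\F$. Let $E$ be the event that, for every $j\in\{1,\dots,v+1\}$, the $q$ sets $F_a$ with $a_j=1$ have a common point. Then
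\[
\Pr[E]\le (v+1)\,q\,\eta(\nu).
\]
\end{lemma}
\begin{proof}
Fix in advance a common point for each intersecting $q$-tuple of members of $\F$. Let $w_j$ be the point assigned to $(F_a)_{a_j=1}$, when it exists. If $a_j=0$, then $F_a$ is independent of this tuple. So the event that $w_j$ exists and lies in $F_a$ has probability at most $\eta(\nu)$. There are $(v+1)q$ such events. If $E$ holds and none of them occurs, then $w_j\in F_a$ if and only if $a_j=1$, for all $j$ and $a$. The points $w_1,\dots,w_{v+1}$ are then distinct and shattered, which is impossible.
\end{proof}

\begin{theorem}\label{thm:pq}
Let $\F$ be finite with $\vc(\F)\le v$, and let $p\ge q=2^v$. Suppose that every sequence of $p$ members of $\F$, with repetitions allowed, has $q$ terms with a common point. Then $\F$ can be pierced by $k$ points, where $\log k=O(q2^q\log p)$. For $q=2^v-1$, no bound on $k$ in terms of $p$ and $v$ holds.
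\end{theorem}
\begin{proof}
Fix $\nu$, and let $\lambda$ be the probability that $q$ independent draws have a common point. A union bound over the $q$-subsets of $p$ independent draws gives $\lambda\ge\binom pq^{-1}\ge p^{-q}$.

Split $\{0,1\}^{v+1}$ into $q$ pairs of complementary vectors. For each $j$, the set $\{a:a_j=1\}$ contains exactly one vector from each pair. So $E$ holds whenever all $2^q$ ways of choosing one set $F_a$ from each pair give intersecting tuples. This has probability at least $\lambda^{2^q}$, by the box argument of \citet{Erd64}. Indeed, start with one independent set in each of the $q$ positions, and add an independent second copy in one position at a time. If the event before a step has conditional probability $\phi$ given the other positions, then the event after the step has probability $\Ex[\phi^2]\ge(\Ex\phi)^2$. Lemma~\ref{lem:halves} now gives $\eta(\nu)\ge p^{-q2^q}/((v+1)q)$, and Lemma~\ref{lem:net} gives the bound on $k$.

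For the last statement let $L=2^v-1$ and $n\ge L$. Take the $L$-subsets of $\{1,\dots,n\}$ as points, and let $F_i$ consist of those that contain $i$. Any $L$ of these sets intersect, and piercing all of them takes at least $n/L$ points. Each point lies in only $L$ sets, whereas each of $v+1$ shattered points would lie in at least $2^v$. So the VC-dimension is at most $v$.
\end{proof}

We can now characterize the cost of almost proper learning in every norm.

\begin{theorem}\label{thm:codes}
Let $N=N_{2^v-1}(\rho)$. If $N$ is finite, then every class of VC-dimension at most $v$ has $k$ witnesses with $\log k=O_v(\log(N+1))$. In all cases,
\[
c\,\log(N+1)\ \le\ M(v,\rho)\ \le\ C_v\log(N+1),
\]
where $c>0$ is absolute and $C_v$ depends only on $v$.
\end{theorem}
\begin{proof}
Fix $\cH_0$ and $(x,y)$ as in Definition~\ref{def:witness}. We have to pierce the finite family
\begin{equation}\label{eq:family}
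\F=\big\{\{w\in\V(x):h(w)\ne y\}\ :\ h\in\cH_0\text{ has a deep error at }(x,y)\big\},
\end{equation}
whose VC-dimension is at most $v$. For each $F\in\F$ choose $z_F\in\U(x)$ with $\B_\rho(z_F)\cap\V(x)\subseteq F$. Given a sequence of $N+1$ members, the vectors $z_F-x$ do not form a $(\rho,2^v-1)$-code. Hence some point of $\V(x)$ lies in $2^v$ of the balls $\B_\rho(z_F)$, and so in $2^v$ terms of the sequence. Theorem~\ref{thm:pq} applies with $p=N+1$.

The upper bound on $M$ follows from Theorem~\ref{thm:patch}. The lower bound follows from Theorem~\ref{thm:lower} if $N\ge4$. If $N\le3$, it suffices that the class of the two constant hypotheses cannot be learned from zero examples.
\end{proof}

\section{The Euclidean Threshold}
Now let $X$ be Euclidean of dimension $d$, where $d=\infty$ stands for the Hilbert space $\ell_2$. All statements hold for every tolerance $\gamma\ge0$, with constants independent of $\gamma$.

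\subsection{The three regimes}
\begin{theorem}\label{thm:euclid}
Write $\rho^2=(1+\alpha)(1-2^{-v})\,r^2$ with $\alpha>-1$.
\begin{enumerate}
\item[(a)] If $\alpha<0$ and $d<\infty$, then
\[
\Omega(\alpha^2d)\le M(v,\rho)\le O\big(vd\log(1+2r/\rho)+v\log^2(2v)\big).
\]
\item[(b)] If $\alpha\ge0$, then $M(v,\rho)=\Theta_v\big(\log(2+\min\{d,1/\alpha\})\big)$, where $1/0=\infty$.
\item[(c)] If $d=\infty$, then all classes of VC-dimension at most $v$ are $\rho$-properly learnable if and only if $\rho>r\sqrt{1-2^{-v}}$. This holds in both the realizable and the agnostic case.
\end{enumerate}
\end{theorem}

\begin{proof}
Scale so that $r=1$. Let $q=2^v$ and $N=N_{q-1}(\rho)$, and let ``code'' mean $(\rho,q-1)$-code. If $u_1,\dots,u_q$ are unit vectors with pairwise inner products less than $-\alpha$, then for every $w$,
\[
\max_i\|u_i-w\|^2\ \ge\ \frac1q\sum_i\|u_i-w\|^2\ \ge\ \frac1{q^2}\sum_{i<j}\|u_i-u_j\|^2\ >\ \Big(1-\frac1q\Big)(1+\alpha)=\rho^2 .
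\]
The middle step holds because the average is minimized at the centroid. Thus \emph{unit vectors with pairwise inner products less than $-\alpha$ form a code}.

(a) Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product at least $|\alpha|$ with probability at most $e^{-\alpha^2d/2}$. A union bound over pairs gives $N\ge\lfloor e^{\alpha^2d/4}\rfloor$, and Theorem~\ref{thm:codes} gives the lower bound. The upper bound follows from Theorem~\ref{thm:patch} and Remark~\ref{rem:easy}.

(b) Let $s=\min\{d,\lceil1/\alpha\rceil-1\}$. We assume that $s$ is finite, as the other case follows from the infinite code in (c). By Theorem~\ref{thm:codes} it suffices to show that
\[
s+2\ \le\ N+1\ \le\ (s+2)^{q-1}.
\]
The left inequality is trivial if $s=0$. Otherwise, the $s+1$ vertices of a regular simplex inscribed in the unit sphere of $\reals^s$ have inner products $-1/s<-\alpha$, so they form a code.

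For the right inequality, take any code. Color a pair of terms red if their inner product is less than $-\alpha$, and blue otherwise. A red clique of size $n\ge2$ has pairwise negative inner products, so $n\le d+1$. Its sum has squared norm less than $n-n(n-1)\alpha$, so also $n-1<1/\alpha$. Hence there is no red clique of size $s+2$. A blue clique of size $q$ has squared diameter at most $2+2\alpha$. By Jung's theorem it lies in a ball of squared radius $(2+2\alpha)\frac{q-1}{2q}=\rho^2$ whose center is in its convex hull, and thus in $\V(0)$. This is impossible in a code. The Erd\H{o}s--Szekeres bound gives
\[
N+1\le\binom{s+q}{q-1}=\prod_{i=1}^{q-1}\frac{s+1+i}{i}\le(s+2)^{q-1}.
\]

(c) If $\alpha>0$, then $N$ is finite by the above, and Theorems~\ref{thm:codes} and~\ref{thm:patch} give a learner. Suppose that $\alpha\le0$. Consider the infinite matrix with diagonal entries $1$ and off-diagonal entries $-2^{-i-j}$, $i,j\ge1$. Its finite principal submatrices are strictly diagonally dominant, so it is the Gram matrix of a sequence of unit vectors in $\ell_2$. Their inner products are negative, so they form an infinite code. Now apply Theorem~\ref{thm:lower}.
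\end{proof}

\begin{remark}
\citet{APU25} asked whether the dependence on $d$ in their bounds can be removed when $\gamma=1$. The votes of \citet{M26} and \citet{HS26} remove it, without a guarantee of being almost proper. By Theorem~\ref{thm:euclid}, a learner that remains $\gamma r$-proper can remove it exactly when $\gamma>\sqrt{1-2^{-v}}$.
\end{remark}

\begin{remark}
For the $\ell_\infty$ and $\ell_1$ norms on $\reals^d$, the threshold is $r$ for every $v$. By Remark~\ref{rem:easy}, $M$ is bounded independently of $d$ for $\rho\ge r$. For fixed $v$ and $0<\rho<r$ we have $M=\Theta(d)$, because $\B_r(0)$ contains exponentially many points at pairwise distances greater than $2\rho$. In $\ell_\infty$, take the corners of the cube. In $\ell_1$, choose an integer $b$ with $1-1/b>\rho/r$ and let $n=\lfloor d/b\rfloor$. By Hoeffding's inequality, random choice yields exponentially many words in $\{1,\dots,b\}^n$ that differ pairwise in more than $\rho n/r$ positions. Replace each letter by the corresponding standard basis vector of $\reals^b$, scaled by $r/n$.
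\end{remark}

\subsection{Polynomial bounds above the threshold}
The constant $C_v$ from Theorem~\ref{thm:codes} is doubly exponential in $v$. In Euclidean space, slightly above the threshold, we can avoid this loss.

\begin{theorem}\label{thm:poly}
Let $X$ be Euclidean of any dimension and let $\vc(\cH)\le v$. Algorithm~\ref{alg:patch} learns $\cH$ from $O(D/\epsilon)$ examples in the realizable case and $O(D/\epsilon^2)$ in the agnostic case, with $D$ as follows.
\begin{enumerate}
\item[(a)] If $\rho\ge r\sqrt{1-(1-\kappa)2^{-v}}$ for some $\kappa\in(0,1)$, then
\[
D=v^2+\frac v\kappa\log\frac2\kappa+v\log^2\frac{2v}\epsilon+\log\frac1\delta .
\]
\item[(b)] If $\rho\ge r\sqrt{1-1/(4v^*)}$ for an integer $v^*\ge1$ that bounds the dual VC-dimension of $\cH$, then
\[
D=v\log^2\frac{2v}\epsilon+\log\frac1\delta .
\]
In particular, this holds whenever $\rho\ge r\sqrt{1-2^{-v-3}}$.
\end{enumerate}
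\end{theorem}

The loss in Theorem~\ref{thm:pq} arises because the event $E$ may be very rare. To avoid it, we first restrict to the mislabeled balls whose centers lie in a suitable spherical cap. The cap keeps a fraction of the mass that depends only on $\kappa$, and within it $E$ has probability at least $1/2$. The full proof is in Appendix~\ref{app:poly}.

\section{Discussion}
Our results say that robust overfitting in Euclidean space has limited depth. A deep error of $\hat h$ is also an error of the patched predictor. So in the realizable case, after a number of examples independent of $d$, only an $\epsilon$ fraction of test points have a perturbation around which the RERM hypothesis is wrong on a whole ball of radius $\rho$, for any fixed $\rho>r\sqrt{1-2^{-v}}$. The shallower errors can be repaired, and no smaller radius works for all classes.

Several questions remain. We do not know whether the term $v^2$ in Theorem~\ref{thm:poly}(a) can be reduced to $v$, or whether $C_v$ can be made polynomial. For $\ell_p$ norms with $p\notin\{1,2,\infty\}$, Theorem~\ref{thm:codes} reduces the threshold to a question about codes that we have not evaluated. Finally, our patch uses many RERM calls, whereas the learners of \citet{APU25} use one. It would be interesting to know how many calls are needed just above the threshold.

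\appendix

\section{Basic VC theory and geometry}\label{app:vc}
A family $\F$ \emph{shatters} a set $W$ if every subset of $W$ equals $F\cap W$ for some $F\in\F$, and $\vc(\F)$ is the supremum of the sizes of shattered sets. The \emph{dual} VC-dimension is defined by exchanging the roles of points and sets. We use the following standard facts.

\begin{itemize}
\item \emph{Sauer's lemma.} A family of VC-dimension at most $v$ has at most $(n+1)^v$ traces on $n$ points, and at most $(en/v)^v$ if $n\ge v$.
\item \emph{Duality} \citep{Ass83}. Its dual VC-dimension is less than $2^{v+1}$.
\item \emph{Nets} \citep{HW87}, in the usual sharpened form. For every finitely supported distribution on points and every $\eta\in(0,1]$, some set of $O(\frac v\eta\log\frac2\eta)$ points meets all members of mass at least $\eta$.
\item \emph{PAC lower bounds} \citep{EHKV89,AB99}. For $\epsilon,\delta\le1/100$, ordinary PAC learning of a class that shatters $n\ge2$ points needs $\Omega(n/\epsilon)$ examples in the realizable case and $\Omega(n/\epsilon^2)$ in the agnostic case.
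\item \emph{Jung's theorem.} Any $q$ points of diameter at most $\Delta$ in a Euclidean space lie in a ball of radius $\Delta\sqrt{(q-1)/(2q)}$ centered in their convex hull.
\item \emph{Obtuse vectors} \citep{Ran55}. At most $d+1$ vectors in $\reals^d$ have pairwise negative inner products.
\item \emph{The Erd\H{o}s--Szekeres bound.} Every red--blue coloring of the pairs of $\binom{a+b-2}{b-1}$ elements has a red clique of size $a$ or a blue clique of size $b$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
\citet[Lemma~2]{HS26} give a deterministic symmetric rule $\mathrm{BB}$, the majority vote of the $\U$-RERMs of all subsamples, that makes at most $60v$ leave-one-out errors in the loss $\ell^\U$ on any sample on which some $h\in\cH$ has $\U$-loss zero. Let $m_0=180v$ and assume that $S_0$ is nonempty. By exchangeability, every distribution $Q$ on $S_0$ satisfies
\[
\Ex_{T\sim Q^{m_0}}\,\Lo{\U}{Q}(\mathrm{BB}(T))\le\frac{60v}{m_0+1}<\frac13 .
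\]
By the minimax theorem, there is a distribution over $T\in S_0^{m_0}$ under which, for each example of $S_0$, the predictor $\mathrm{BB}(T)$ has loss zero with probability at least $2/3$. Draw $t=\lceil18\log(2m)\rceil$ such blocks independently. By Hoeffding's inequality and a union bound, with probability at least $1-me^{-t/18}\ge1/2$, more than half of the resulting predictors have loss zero on each example. Their pointwise majority then has loss zero on $S_0$. So let $G$ cut its input into blocks of length $m_0$, apply $\mathrm{BB}$ to each, and return the majority. On the empty sequence, let $G$ return the constant $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Take a $(\rho,2^v-1)$-code $(u_\sigma)$ indexed by $\sigma\in\{0,1\}^n$. Choose \emph{sites} $x_{j,b}\in X$, for $j\in\{1,\dots,n\}$ and $b\in\{0,1\}$, at pairwise distances greater than $2(1+\gamma)r+\rho$. The sets $\V(x_{j,b})$ are disjoint. Define $h_\sigma$ to be $1$ outside their union. For $w\in\V(x_{j,b})$, let
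\[
h_\sigma(w)=\begin{cases}1&\text{if } b\ne\sigma_j\text{ and }\|w-x_{j,b}-u_\sigma\|\le\rho,\\ 0&\text{otherwise.}\end{cases}
\]
Let $\cH=\{h_\sigma:\sigma\in\{0,1\}^n\}$.

We first bound the VC-dimension. All hypotheses agree outside the sets $\V(x_{j,b})$, so a shattered set lies in their union. By the code property, each point of the union is labeled $1$ by at most $2^v-1$ hypotheses. Each of $v+1$ shattered points would be labeled $1$ by at least $2^v$ hypotheses. Thus $\vc(\cH)\le v$.

Next we compute losses. If $b=\sigma_j$, then $h_\sigma\equiv0$ on $\V(x_{j,b})$. If $b\ne\sigma_j$, let $z=x_{j,b}+u_\sigma\in\U(x_{j,b})$. The ball $\B_\rho(z)$ does not meet the reference set of any other site, so $h_\sigma\equiv1$ on it. Every $f$ that is $\rho$-close to $h_\sigma$ therefore has $f(z)=1$. For all such $f$ and all $(j,b)$, we obtain
\begin{equation}\label{eq:reduction}
\ell^\V(h_\sigma,x_{j,b},0)=\mathbf 1[\sigma_j\ne b]\le\ell^\U(f,x_{j,b},0).
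\end{equation}

A $\rho$-proper learner for $\cH$ now yields an ordinary PAC learner, with the same sample size, for the class of all binary functions on $\{1,\dots,n\}$. Replace each labeled example $(j,b)$ by $(x_{j,b},0)$, run the learner, and return a $\sigma$ such that its output $f$ is $\rho$-close to $h_\sigma$. Let $P$ be the distribution of the replaced examples. By \eqref{eq:reduction}, the best classification error in the original problem is $\Lo{\V}{P}(\cH)$, and the error of $\sigma$ is at most $\Lo{\U}{P}(f)$. In particular, realizability is preserved. The PAC lower bounds give the first claim.

If an infinite code exists, let $j$ range over all positive integers, and let $\sigma$ range over the countable set of finitely supported binary sequences. The same argument shows that $\vc(\cH)\le v$. It also turns a $\rho$-proper learner for $\cH$ into a PAC learner for a class of infinite VC-dimension, which cannot exist.
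\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
The following lemma combines Gaussian threshold rounding \citep{KMS98} with the averaging step of dependent random choice \citep{FS11}.

\begin{lemma}\label{lem:cap}
Let $q\ge2$ be an integer, $\kappa\in(0,1)$ and $\beta=(1-\kappa)/q$. Let $\nu$ be a distribution on a finite set $\F$, and assign to each $F\in\F$ a point $z_F$ in the unit ball of a Euclidean space. Call a $q$-tuple from $\F$ \emph{good} if its points are within distance $\sqrt{1-\beta}$ of a common point of the unit ball. Then there is $\F'\subseteq\F$ with
\[
\nu(\F')\ge\exp\Big(-O\Big(\frac1\kappa\log\frac2\kappa\Big)\Big)
\]
such that $q$ independent draws from $\nu(\cdot\mid\F')$ are good with probability at least $1-\frac1{2q}$.
\end{lemma}

\begin{proof}
We work in the span of the points, which has finite dimension. We may assume that they are unit vectors. Indeed, we can append a coordinate to make them so, and deleting it afterwards increases neither distances nor norms.

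Let $t>0$ satisfy $t^2=\frac4\kappa\log\frac{100}\kappa$. Let $p$ be the probability that a standard normal variable is at least $t$. Since $t\ge1$, we have $p\ge e^{-t^2/2}/(2t\sqrt{2\pi})$. For a standard Gaussian vector $\xi$, put
\[
\F_\xi=\{F:\ip{\xi}{z_F}\ge t\},\qquad A(\xi)=\nu(\F_\xi).
\]
Let $B(\xi)$ be the $\nu^q$-measure of the tuples in $\F_\xi^q$ that are not good. We have $\Ex A=p$, and hence $\Ex A^q\ge p^q$.

To bound $\Ex B$, fix a tuple with points $z_1,\dots,z_q$, and let $\xi'$ be the projection of $\xi$ onto their span. Suppose that the tuple lies in $\F_\xi^q$ and that $\|\xi'\|^2\le t^2/\beta$. Then $w=\sqrt\beta\,\xi'/\|\xi'\|$ satisfies $\ip{w}{z_i}\ge\beta$, so $\|z_i-w\|^2\le1-2\beta+\beta=1-\beta$ for all $i$, and the tuple is good. Thus a tuple that is not good can lie in $\F_\xi^q$ only if
\[
\|\xi'\|^2>t^2/\beta\ge q\lambda,\qquad\text{where }\lambda=(1+\kappa)t^2 .
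\]
The variable $\|\xi'\|^2$ is chi-squared with at most $q$ degrees of freedom. The Chernoff bound therefore gives $\Ex B\le(\lambda e^{1-\lambda})^{q/2}$. By the choice of $t$,
\[
\frac{(\lambda e^{1-\lambda})^{1/2}}{p}\ \le\ 12\,t^2e^{-\kappa t^2/2}\ =\ \frac{48\,\kappa\log(100/\kappa)}{10^4}\ \le\ \frac14 .
\]
It follows that
\[
\Ex[A^q-2qB]\ \ge\ p^q(1-2q\,4^{-q})\ \ge\ (p/2)^q .
\]
Choose $\xi$ with $A(\xi)^q-2qB(\xi)\ge(p/2)^q$. Then $A(\xi)\ge p/2=e^{-O(t^2)}$ and $B(\xi)/A(\xi)^q\le1/(2q)$. Take $\F'=\F_\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By Theorem~\ref{thm:patch}, it suffices to bound the number $k$ of points needed to pierce the family $\F$ in \eqref{eq:family}. Translate and scale so that $x=0$ and $r=1$, and let $z_F$ be as in the proof of Theorem~\ref{thm:codes}. Whenever $\rho^2\ge1-\beta$, the sets in a good tuple have a common point. Fix any distribution $\nu$ on $\F$. In both parts we apply Lemma~\ref{lem:cap}, write $\nu'=\nu(\cdot\mid\F')$, and use $\eta(\nu)\ge\nu(\F')\,\eta(\nu')$.

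(a) Take $q=2^v$. Under $\nu'$, the event $E$ of Lemma~\ref{lem:halves} has probability at least $1-\frac{v+1}{2q}\ge\frac12$. Hence $\eta(\nu')\ge1/(2(v+1)q)$. Lemma~\ref{lem:net} gives $\log k=O(v+\frac1\kappa\log\frac2\kappa)$, as required.

(b) Take $q=2v^*$ and $\kappa=1/2$, so that $\beta=1/(4v^*)$ and $\nu(\F')=\Omega(1)$. We show that $\eta=\eta(\nu')$ is at least an absolute constant, by a double sampling argument in the style of \citet{Mat04}. The members of $\F$ are nonempty, so $\eta>0$. Let $n=\lceil q/\eta\rceil\le2q/\eta$, and draw $F_1,\dots,F_n$ independently from $\nu'$. The \emph{trace} of a point $w$ is $\{i:w\in F_i\}$. Call a trace \emph{small} if it has at most $3\eta n$ elements.

With probability at least $1/2$, the sets $F_1,\dots,F_q$ have a common point, which we choose as a function of these sets alone. By Markov's inequality, with conditional probability at least $1/2$ this point lies in at most $2\eta n$ of the other sets. Since $q\le\eta n$, the set $\{1,\dots,q\}$ is contained in a small trace with probability at least $1/4$. By symmetry, the same holds for a uniformly random $q$-subset of $\{1,\dots,n\}$.

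On the other hand, $\F$ has dual VC-dimension at most $v^*$. So there are at most $(en/v^*)^{v^*}\le(4e/\eta)^{q/2}$ traces. A random $q$-subset lies in a given small trace with probability at most $(3\eta)^q$. Therefore
\[
\frac14\le(4e/\eta)^{q/2}(3\eta)^q=(36e\eta)^{q/2},
\]
which gives $\eta\ge1/(144e)$. Lemma~\ref{lem:net} now yields $k=O(v)$. The last claim of the theorem follows by taking $v^*=2^{v+1}$.
\end{proof}

\end{document}
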